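# On Design Criteria Whose Gradient Is Easier to Estimate Than Their Value: A Characterization of the Weighted Expected Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Ao and Li showed that the gradient of the expected information gain (EIG) can be estimated from posterior samples without computing the evidence. We determine which other design criteria share this advantage. We work on a finite parameter space with $m$ points, and count calls to the simulator, the likelihood and an exact posterior sampler. First, the advantage is exponential: even under Gaussian noise, the value of an EIG of size $U$ can require order $e^{U/2}$ calls. Our main theorem shows that a weighted EIG is the only source of such a gap. Consider the expectation of any bounded functional of the posterior, and suppose that one algorithm estimates its gradient on all regular experiments. Then, after subtracting an EIG with parameter-dependent weights, its value can be estimated with polynomially related cost and a loss in accuracy that is polylogarithmic in $m$. For symmetric problems the weights are constant. We also show that the smooth criteria with an exact gradient formula of the Ao–Li type are precisely weighted EIGs plus polynomials. As an application, the gradient of the goal-oriented EIG requires $m^{\Omega(1)}$ calls in the worst case, even with exact samples of the full posterior.

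## 1 Introduction

Bayesian experimental design (BED) selects experimental conditions by scoring the posterior that each possible outcome would produce, and averaging the score over outcomes (Lindley 1956; DeGroot 1962). Many scores are in use, including posterior precision, quadratic loss, and information about the parameters or about a derived quantity. The resulting criteria are often maximized by stochastic gradient methods, so the cost of a gradient decides which criteria are usable.

The EIG is hard to evaluate because it contains the logarithm of the evidence. Ao and Li (2024) observed that this term disappears on differentiation. Their formula expresses the gradient through one simulated outcome and one posterior sample. They also proved that nested Monte Carlo with sample reuse needs exponentially many simulations to estimate a large EIG. This suggests a general strategy for BED, namely to bypass the value of a criterion and estimate its gradient from posterior samples. It leaves open whether the gradient is easier than the value for all algorithms, and to which criteria the strategy extends.

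We answer both questions for finite parameter spaces, in a black-box model with an exact posterior sampler.

- Among smooth criteria, an exact formula of the Ao–Li type exists only for weighted EIGs plus polynomials of the posterior (Theorem 1).
- In the worst case, the posterior sampler does not remove the exponential cost of the value of the EIG (Theorem 2).
- Every bounded criterion with a cheap general-purpose gradient estimator is a weighted EIG plus a criterion whose value is cheap (Theorem 3).

Theorem 3 is the main result. The gradient estimator may be biased and adaptive, and the criterion need not be convex, local or additive. No logarithm appears in the hypothesis. Shannon's information emerges from a computational requirement alone.

### Related Work

Estimators of the EIG gradient have been built from nested Monte Carlo (Huan and Marzouk 2014), variational bounds (Foster et al. 2020), multilevel debiasing (Goda et al. 2022), posterior samples (Ao and Li 2024; Iollo et al. 2025) and score matching (Phillips, Kerrigan, and Rainforth 2026). These are constructions for one criterion. We know of no earlier converse.

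McAllester and Stratos (2020) and Goldfeld et al. (2020) prove exponential lower bounds for estimating information from independent samples. Motwani, Panigrahy, and Xu (2007) and Beretta and Tětek (2022) study the cost of a normalizing constant given weighted samples. The first part of Theorem 2 is a birthday argument in that tradition.

Earlier characterizations of the EIG rest on axioms such as locality (Bernardo 1979) or data processing (Jiao et al. 2015). Closest in spirit is the identification of entropy as a cohomology class by Baudot and Bennequin (2015), which does not concern estimation. Weighted entropies go back to Beliş and Guiaşu (1968). Our proof borrows random thinning from approximate counting (Stockmeyer 1983), integration along a path of distributions (Gelman and Meng 1998), and threshold sampling (Duffield, Lund, and Thorup 2005).

## 2 Preliminary Knowledge

### Problem Formulation

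The parameter $\theta$ lies in a set $\Theta$ of $m\ge2$ points and has a positive prior $\pi$. A parameter stored in $d$ bits has $m=2^d$, so $\log m$ plays the role of the dimension. The design $\lambda\in[0,1]$ runs along a segment of the design space. Data are generated by a sampling path
$$y=g(\theta,\epsilon,\lambda),$$
with likelihood $l(y|\theta,\lambda)$, evidence $p(y|\lambda)$ and posterior $q(\cdot|y,\lambda)$.

An outcome $y=(a,z)$ consists of a label $a$, taking finitely many real values, and a vector $z\in\mathbb R^n$. Either part may be absent. The likelihood is a density with respect to counting measure times Lebesgue measure. We call the experiment **regular** if the label does not depend on $\lambda$, $g$ is $C^1$ in $\lambda$, $l$ is $C^1$ in $(z,\lambda)$, and for all $\lambda$
$$\|\nabla_\lambda g\|\le1,\qquad \mathbb E\|\nabla_{(z,\lambda)}\log l(y|\theta,\lambda)\|^2\le20.$$
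The two constants only fix the units of $z$ and $\lambda$.

A Borel function $\varphi$ on the probability simplex defines the criterion
$$U_\varphi(\lambda)=\mathbb E\,\varphi\big(q(\cdot|y,\lambda)\big).$$
For a weight $c:\Theta\to\mathbb R$, the function $\varphi_c(q)=\sum_\theta c(\theta)q_\theta\log(q_\theta/\pi_\theta)$ gives the **weighted EIG**
$$I_c(\lambda)=\mathbb E\Big[c(\theta)\log\frac{l(y|\theta,\lambda)}{p(y|\lambda)}\Big].$$
The EIG is $I_1$. Throughout, $C$ denotes absolute constants that may change between occurrences.

### Simulation Cost

An algorithm knows $\Theta$, $\pi$ and $\varphi$. It learns about the experiment through three kinds of calls, each of unit cost.

- **(S)** At a chosen design, draw $\theta\sim\pi$ and $\epsilon$, and return $\theta$, $y$ and $\nabla_\lambda g$.
- **(L)** At any chosen $(y,\theta,\lambda)$, return the likelihood and its derivatives.
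- **(P)** For an outcome returned by (S), return a fresh exact sample of its posterior.

This covers nested Monte Carlo, the estimator BEEG-AP of Ao and Li, and their UEEG-MCMC with a perfect sampler. Computation between calls is free.

A **$(k,B,\delta)$-estimator** of a quantity is a randomized adaptive algorithm with at most $k$ calls, output in $[-B,B]$, and bias at most $\delta$ on every regular experiment. Averaging $\lceil B^2/\delta^2\rceil$ runs gives root mean squared error at most $2\delta$.

For the gradient, we require that $U_\varphi$ be absolutely continuous and that the bias bound hold for almost every $\lambda$. Running a gradient estimator at a uniform random design then estimates the **increment** $U_\varphi(1)-U_\varphi(0)$ with the same parameters. Conversely, an increment estimator applied to a subinterval of length $h$ estimates the average gradient there with bias $\delta/h$.

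## 3 Posterior Expected Representations of the Gradient

Let $\theta_1$ generate $y=g(\theta_1,\epsilon,\lambda)$, let $\theta_2,\theta_3,\dots$ be independent posterior samples, and write
$$s(\theta)=\nabla_\lambda\log l\big(g(\theta_1,\epsilon,\lambda)\,|\,\theta,\lambda\big).$$
The following is the formula of Ao and Li with a weight inserted. All proofs are in the Appendix.

**Lemma 1.** *On a regular experiment, $I_c$ is absolutely continuous and, for almost every $\lambda$,*
$$\nabla_\lambda I_c=\mathbb E\big[c(\theta_1)\big(s(\theta_1)-s(\theta_2)\big)\big].$$
*The integrand has second moment at most $160\max|c|^2$.*

Thus $O(\delta^{-2})$ calls estimate the EIG gradient to accuracy $\delta$, however large the EIG is.

We say that $\varphi$ has a **posterior expected representation** if there are $k$ and functions $\psi_1,\dots,\psi_k:\Theta^k\to\mathbb R$ such that
$$\nabla_\lambda U_\varphi=\mathbb E\sum_{j=1}^k\psi_j(\theta_1,\dots,\theta_k)\,s(\theta_j)\tag{1}$$
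for almost every $\lambda$, on every regular experiment whose posteriors stay in a compact subset of the open simplex.

**Theorem 1.** *A $C^2$ function $\varphi$ on the open simplex has a posterior expected representation if and only if $\varphi=\varphi_c+P$ for a weight $c$ and a polynomial $P$.*

The value of a polynomial criterion already has an unbiased estimator from finitely many posterior samples. Among formulas of type (1), therefore, only the weighted EIG gains from differentiation. The next section extends this conclusion to arbitrary algorithms.

## 4 Estimating the Value of a Criterion

### The Value of the EIG Remains Expensive

**Theorem 2.** *Let $\pi$ be uniform, let $K$ be a sufficiently large integer, and consider any algorithm with at most $\sqrt K/20$ calls.*

1. *Let $m\ge4K^2$ and let $c$ be any weight. There is a model $y=f(\theta)+\epsilon$, with scalar Gaussian noise and EIG at most $\log(5K)$, on which the error in estimating $I_c$ is at least $\mathbb E_\pi|c|/8$ with probability at least $1/3$.*
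2. *For $c\equiv1$ and a suitable $m\le K^C$, the same conclusion holds with Gaussian noise in dimension $O(\log K)$, even if (P) may be called at arbitrary outcomes.*

Theorem 4 of Ao and Li gives a cost of $e^{U/2}$ for one estimator. Theorem 2 gives this order in the worst case for all estimators, including those with an exact posterior sampler.

### From Gradients to Values with Atomic Priors

**Theorem 3.** *Let $\beta=\sup|\varphi|\le B$ and $0<\delta\le B$. Suppose that the gradient of $U_\varphi$, or just its increment, has a $(k,B,\delta)$-estimator. Put $L=\log(2mkB/\delta)$. Then there is a weight $c$ with $\max|c|\le4\beta$ such that the value $U_\varphi(\lambda)-I_c(\lambda)$ has a*
$$\big((2kB/\delta)^C,\ CBL,\ C\delta L^2\big)\text{-estimator}.$$
*If $\pi$ and $\varphi$ are invariant under a transitive group of permutations of $\Theta$, then $c$ can be taken constant.*

The weight does not depend on the experiment, and $m$ enters the bounds only through $L$.

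The proof restricts the prior to a random set of atoms, as BEEG-AP does, and shrinks that set until one atom is left. At that point the criterion is known. Each shrinking step is a change of design in an auxiliary experiment, so the gradient estimator measures its effect.

These atomic priors can have exponentially many atoms, but posterior samples suffice to imitate them. The imitation needs the evidence only to tell how far the shrinking has progressed. If we overestimate the evidence by a factor $e^r$, we add a stretch of length $r$ in which all steps look alike. The resulting error is $r$ times a functional of the posterior. We show that this functional is nearly linear, and its coefficients are the weights $c(\theta)$.

### Unifying Gradients and Values

Consider a sequence of problems with uniform priors on $m=2^d$ points. Call a quantity **tractable** if, for every $\delta\in(0,1)$, it has a $(k,B,\delta)$-estimator with $k$ and $B$ polynomial in $d$ and $1/\delta$.

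**Corollary 1.** *Suppose $\sup|\varphi|$ is polynomially bounded in $d$. The increment of $U_\varphi$ is tractable if and only if the value of $U_\varphi-I_c$ is tractable for some polynomially bounded weight $c$. In particular, a tractable gradient implies such a decomposition.*

Theorem 3 also gives a test that is easy to apply. Let $G(j)$ be the mean of $\varphi$ at the uniform distribution on a uniformly random subset of $2^{d-j}$ points.

**Corollary 2.** *In Theorem 3, let $\pi$ be uniform on $2^d$ points and let $\varphi$ be continuous. Then $G$ is within $C\delta L^2$ of an affine function on the integers $j$ with*
$$C\log(2kB/\delta)\le j\le d-C\log(2kB/\delta).$$

## 5 Examples

**Classical criteria.** Quadratic loss is polynomial in the posterior, so it has a representation (1). The A- and D-posterior precisions $1/\operatorname{tr}\operatorname{Cov}_q(\theta)$ and $1/\det\operatorname{Cov}_q(\theta)$ are unbounded near the vertices of the simplex. By Theorem 1 they have none.

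In the next two examples, $\pi$ is uniform, $d$ is a multiple of 4, and $B$ and $1/\delta$ are polynomial in $d$. By Corollary 2, either $k\ge2^{\Omega(d)}$ or
$$|G(d/4)-2G(d/2)+G(3d/4)|\le C\delta d^2.\tag{2}$$

**Risk-aware design.** The second moment of the information gain, $\varphi=\mathrm{KL}(q\|\pi)^2$, enters mean–variance design (Shen and Huan 2026). Here $G(j)=(j\log2)^2$, so (2) fails for a small constant $\delta$. Its gradient needs $2^{\Omega(d)}$ calls.

**Goal-oriented design.** Let $\varphi$ be the information gain about the first $d/2$ bits of $\theta$. Two draws from a random set of $t$ points agree in these bits with probability at most $1/t+2^{-d/2}$. By Jensen's inequality, the mean entropy of these bits is therefore within $\log2$ of $\log\min(t,2^{d/2})$. Hence
$$G(j)=(j-d/2)_+\log2+O(1),$$
and (2) fails when $\delta$ is a small multiple of $1/d$. This gradient also needs $2^{\Omega(d)}$ calls, although exact samples of the full posterior are available.

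## 6 Conclusion

Estimating the gradient instead of the value can save an exponential number of calls for the EIG. Among bounded criteria on finite parameter spaces, every such saving comes from a weighted EIG component.

The results count calls only, and the weight in Theorem 3 is obtained by a duality argument. The theorem also assumes a gradient estimator that works on all regular experiments, as the Ao–Li formula does. We have not proved a version for estimators tailored to a single noise model.

## References

- Ao, Z.; Li, J. 2024. On estimating the gradient of the expected information gain in Bayesian experimental design. *AAAI*. arXiv:2308.09888.
- Baudot, P.; Bennequin, D. 2015. The homological nature of entropy. *Entropy* 17.
- Beliş, M.; Guiaşu, S. 1968. A quantitative-qualitative measure of information in cybernetic systems. *IEEE Trans. Inf. Theory* 14.
- Beretta, L.; Tětek, J. 2022. Better sum estimation via weighted sampling. *SODA*.
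- Bernardo, J. M. 1979. Expected information as expected utility. *Ann. Statist.* 7.
- DeGroot, M. H. 1962. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.* 33.
- Duffield, N.; Lund, C.; Thorup, M. 2005. Learn more, sample less: control of volume and variance in network measurement. *IEEE Trans. Inf. Theory* 51.
- Foster, A.; Jankowiak, M.; O'Meara, M.; Teh, Y. W.; Rainforth, T. 2020. A unified stochastic gradient approach to designing Bayesian-optimal experiments. *AISTATS*.
- Gelman, A.; Meng, X.-L. 1998. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* 13.
- Goda, T.; Hironaka, T.; Kitade, W.; Foster, A. 2022. Unbiased MLMC stochastic gradient-based optimization of Bayesian experimental designs. *SIAM J. Sci. Comput.* 44.
- Goldfeld, Z.; Greenewald, K.; Niles-Weed, J.; Polyanskiy, Y. 2020. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory* 66.
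- Huan, X.; Marzouk, Y. 2014. Gradient-based stochastic optimization methods in Bayesian experimental design. *Int. J. Uncertain. Quantif.* 4.
- Iollo, J.; Heinkelé, C.; Alliez, P.; Forbes, F. 2025. Bayesian experimental design via contrastive diffusions. *ICLR*.
- Jiao, J.; Courtade, T.; Venkat, K.; Weissman, T. 2015. Justification of logarithmic loss via the benefit of side information. *IEEE Trans. Inf. Theory* 61.
- Lindley, D. V. 1956. On a measure of the information provided by an experiment. *Ann. Math. Statist.* 27.
- McAllester, D.; Stratos, K. 2020. Formal limitations on the measurement of mutual information. *AISTATS*.
- Motwani, R.; Panigrahy, R.; Xu, Y. 2007. Estimating sum by weighted sampling. *ICALP*.
- Phillips, A.; Kerrigan, G.; Rainforth, T. 2026. Bayesian experimental design via score matching. arXiv:2607.08335.
- Shen, W.; Huan, X. 2026. Mean–variance risk-aware Bayesian optimal experimental design for nonlinear models. arXiv:2604.04315.
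- Stockmeyer, L. 1983. The complexity of approximate counting. *STOC*.

## Appendix A: Proofs of Results

For a nonnegative vector $x$ on $\Theta$, write $|x|=\sum_\theta x_\theta$, $\bar x=x/|x|$ and $\Phi(x)=|x|\varphi(\bar x)$, with $\Phi(0)=0$. The point mass at $\theta$ is $e_\theta$. Distances between laws are in total variation.

### A.1 Proof of Lemma 1

Fix $(\theta_1,\epsilon)$ and put $t_\theta(\lambda)=\pi_\theta\, l(g(\theta_1,\epsilon,\lambda)|\theta,\lambda)$. These functions are nonnegative and $C^1$, so their derivatives vanish at their zeros in $(0,1)$. Set $s(\theta)=0$ at such zeros.

For $\tau>0$, the function $\log\frac{t_{\theta_1}+\tau}{|t|+\tau}$ is bounded in absolute value by $|\log q_{\theta_1}|$, whose mean is at most $\log m$. Its derivative is bounded by $|s(\theta_1)|+\sum_\theta q_\theta|s(\theta)|$. For each $\lambda$, that derivative tends almost surely to $s(\theta_1)-\sum_\theta q_\theta s(\theta)$ as $\tau\downarrow0$.

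We have $s(\theta)^2\le2\|\nabla_{(z,\lambda)}\log l(y|\theta,\lambda)\|^2$, and $(\theta_2,y)$ has the same law as $(\theta_1,y)$. Both scores therefore have second moment at most 40, which gives the moment bound. Multiply by $c(\theta_1)$, integrate over an interval of designs, take expectations and let $\tau\downarrow0$. Dominated convergence gives the formula. ∎

### A.2 Proof of Theorem 1

*Sufficiency.* Lemma 1 handles $\varphi_c$. A polynomial can be written as $\mathbb E[h(\theta_2,\dots,\theta_{r+1})\mid y]$. Along a sampling path, $\nabla_\lambda q_\theta=q_\theta\big(s(\theta)-\sum_{\theta'}q_{\theta'}s(\theta')\big)$. The gradient of a polynomial criterion is therefore
$$\mathbb E\Big[h(\theta_2,\dots,\theta_{r+1})\sum_{j=2}^{r+1}\big(s(\theta_j)-s(\theta_{r+2})\big)\Big].$$

*Necessity.* Take a scalar outcome with
$$x_i(z):=\pi_i\,l(z|i,0)=\pi_i\gamma(z)(1+h_i(z)),\qquad i\in\Theta.$$
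Here $\gamma$ is the Gaussian density, and $h_i>-1$ is smooth and compactly supported with $\int\gamma h_i=0$. Under parameter $i$, let the design move $z$ to $z+\lambda v_i(z)$, where $v_i$ is smooth and compactly supported. Stretching the $z$-axis and shrinking $v$ makes the experiment regular. This multiplies both sides of (1) at $\lambda=0$ by the same factor. Both sides are continuous in $\lambda$, so (1) holds at $\lambda=0$.

Put $\sigma_j=x_j'/x_j$. Since $\partial_\lambda x_i=-(v_ix_i)'$ and $U_\varphi=\int\Phi(x)\,dz$, integration by parts gives
$$\nabla_\lambda U_\varphi=\int\sum_{i,j}x_ix_j\Phi_{ij}(x)\,v_i\sigma_j\,dz,\tag{3}$$
where $\Phi_{ij}=\partial_i\partial_j\Phi$. When $\theta_1=i$, we have $s(j)=(v_i-v_j)\sigma_j-v_j'$. The right side of (1) thus equals
$$\int\sum_{i,j}|x|P_{ij}(\bar x)\big[(v_i-v_j)\sigma_j-v_j'\big]dz,\tag{4}$$
where $P_{ij}(q)=\sum_r\mathbb E_{q^{\otimes k}}[\psi_r\mathbf 1\{\theta_1=i,\theta_r=j\}]$.

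Let $\mathcal R$ be the ring of polynomials in $x$ divided by powers of $|x|$. It is closed under differentiation. We have $|x|P_{ij}(\bar x)\in x_j\mathcal R$, and this function lies in $x_ix_j\mathcal R$ if $i\ne j$. Integrating the last term of (4) by parts puts (4) in the form $\int\sum_{i,j} R_{ij}(x)v_i\sigma_j\,dz$, with $R_{ii}\in x_i\mathcal R$ and $R_{ij}\in x_ix_j\mathcal R$ for $i\ne j$.

The field $v$ is arbitrary, and $\bar x$ and $\sigma$ can be prescribed at a point. Comparing with (3) and using homogeneity, we obtain on the open orthant
$$\Phi_{ij}\in\mathcal R\quad(i\ne j),\qquad \Phi_{ii}=r_i/x_i\quad\text{with }r_i\in\mathcal R.$$

For $j\ne i$, the derivative $\partial_jr_i=x_i\partial_i\Phi_{ij}$ vanishes on the face $x_i=0$. Hence $r_i$ equals a constant $c(i)$ on that face, and $r_i-c(i)\in x_i\mathcal R$. It follows that
$$\Phi(x)-\sum_ic(i)\,x_i\log\frac{x_i}{\pi_i|x|}$$
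has all its second derivatives in $\mathcal R$. On $|x|=1$ these are polynomials, so $\varphi-\varphi_c$ is a polynomial. ∎

### A.3 Proof of Theorem 2

Let $A\subset\Theta$ have at least $m/5$ points, and let $K\le K'\le m/K$. Partition $A$ uniformly at random into $K'$ cells whose sizes differ by at most one. Give the cells independent uniform locations in $[\rho,2\rho]$. Let $f(\theta)$ be the location of the cell of $\theta$, with $f=0$ off $A$, and let $y=f(\theta)+\epsilon$. We help the algorithm by revealing $f(\theta)$ for every parameter that it sees or queries.

**Lemma 2.** *As $\rho\to\infty$, the transcript of $k$ calls is within $10k^2/K+o(1)$ of a law that does not depend on $K'$.*

*Proof.* Define ideal answers as follows. A new point of $A$ met through (S) or (L) receives a fresh uniform location. A call (P), for an outcome generated from $A$, returns a uniform unseen point of $A$ and gives it the generating location. For other outcomes, (P) returns a uniform point outside $A$. These rules do not involve $K'$.

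In the real model, the posterior converges in probability to the uniform law on the generating cell. The cell assignments of unseen points are exchangeable. We may assume $10k^2\le K$. A new point then falls in an already discovered cell with probability at most $2k/K$. Every cell has at least $K/10$ points, so (P) repeats a seen point with probability at most $10k/K$. Outside these events, the real and ideal answers can be coupled to agree. ∎

*Part 1.* Changing the sign of $c$ if necessary, assume $\sum c_+\ge\frac12\sum|c|$. Let $A$ consist of $\{c>0\}$ and the $\lfloor m/4\rfloor$ points with the smallest $|c|$. Then $\sum_Ac\ge\frac14\sum|c|$.

Take $K'\in\{K,4K\}$. The EIG is at most $\log(4K+1)$. As $\rho\to\infty$,
$$I_c\to\frac1m\sum_\theta c(\theta)\log\frac{m}{\#\mathrm{cell}(\theta)}$$
in probability, where $\Theta\setminus A$ counts as one cell. For large $K$, this limit is within $0.01\,\mathbb E_\pi|c|$ of a deterministic number. The numbers for $K$ and $4K$ differ by
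$$\frac{\log4}{m}\sum_Ac\ \ge\ 0.34\,\mathbb E_\pi|c|.$$
An error below $\mathbb E_\pi|c|/8$ would therefore identify $K'$. By Lemma 2 the two transcripts are within $0.05+o(1)$, so the failure probability is at least $1/3$ on some model.

*Part 2.* Let $n=\lceil C\log K\rceil$. Fix a 1-net of the unit sphere of $\mathbb R^n$ with $D\le3^n$ points. For every $y$, some net point $w$ satisfies $\langle y,w\rangle\ge\|y\|/2$.

Place a decoy cell at $\rho w/10$ for each net point $w$. Place $K'\in\{K,4K\}$ hidden cells at $\rho v_1,\dots,\rho v_{K'}$, where the $v_j$ are independent uniform unit vectors. Take $m=(K+1)(4K+1)KD$. Assign the parameters uniformly at random, with $m/(K'+1)$ in each hidden cell and $m/((K'+1)D)$ in each decoy. With standard Gaussian noise, the experiment is regular after a change of units.

If $\langle y,v_j\rangle\le\|y\|/20$, then for the net point above
$$\|y-\rho v_j\|^2-\|y-\rho w/10\|^2\ge0.99\rho^2.$$
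The posterior mass of cell $j$ then tends to zero as $\rho\to\infty$, uniformly over such $y$.

Let the ideal (P) choose among the decoys and the discovered cells in proportion to size times likelihood, and return a uniform unseen point. The size ratios do not depend on $K'$, so neither does this rule. In the ideal process the undiscovered directions are independent of each query. By the spherical cap bound, the probability that any of them ever violates $\langle y,v_j\rangle\le\|y\|/20$ is at most $4Kk\,e^{-n/800}\le0.01$.

A new point falls in a decoy with probability at most $2/K$. The remaining coupling is that of Lemma 2. Finally, the EIG is bounded by, and converges to, the entropy of the cell, which is
$$\log(K'+1)+\frac{\log D}{K'+1}.$$
For large $K$ this is at most $\log(5K)$, and its two values differ by more than 1. Conclude as in Part 1. ∎

### A.4 Proof of Theorem 3

It suffices to start from an increment estimator.

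#### Step 1. The gain from one bit

A **split** is a pair $(x^+,x^-)$ of nonnegative vectors such that $x=x^++x^-$ satisfies $0<|x|\le1$. Its gain is
$$\Gamma=\frac{\Phi(x^+)+\Phi(x^-)-\Phi(x)}{|x|}\in[-2\beta,2\beta].$$
An **ensemble** is a law of splits with $\mathbb E\bar x=\pi$. A **probe** is an algorithm with three operations:

- open a new independent split, which also returns one draw from $\bar x$;
- draw again from $\bar x$ for an opened split;
- read $(x^+_\theta,x^-_\theta)$ for an opened split at any $\theta$.

**Lemma 3.** *There is a probe with at most $N=\lceil Ck^3B/\delta\rceil$ operations and output in $[-B,B]$ whose mean is within $2\delta$ of $\mathbb E\Gamma$ for every ensemble.*

*Proof.* Let $\alpha=\delta/(CkB)$, let $M$ be a large integer, and put $Q=M/\alpha$. We first build a random experiment. Draw $M$ independent splits. Give split $i$ a total of $\lfloor(1-\alpha)Q/(M|x_i|)\rfloor$ labels, all independent and uniform on $[0,1]$.

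Under parameter $\theta$, select each label of split $i$, together with the sign $\pm$, with probability $x^\pm_{i\theta}/(Q\pi_\theta)$. Output the label and $z=\epsilon_0\pm\lambda$, where $\epsilon_0$ has density $\kappa(z)=\frac{15}{16}(1-z^2)_+^2$.

These probabilities sum to at most $(1-\alpha)M^{-1}\sum_i\bar x_{i\theta}/\pi_\theta$. By Chebyshev's inequality, this is at most 1 for all $\theta$, except with probability $\sum_\theta(M\pi_\theta\alpha^2)^{-1}$. Choose $M$, independently of the ensemble, so that this bound and $k^2/M$ are at most $\alpha$. Assign the leftover probability to one extra label, with $z=\epsilon_0$.

The density $\kappa$ has Fisher information 10. By convexity of Fisher information, the experiment is regular. At $\lambda=0$ the coordinate $z$ is uninformative, and at $\lambda=1$ it reveals the sign. The labels of each split have total probability between $(1-2\alpha)/M$ and $1/M$. Hence the increment is $M^{-1}\sum_i\Gamma_i+O(B\alpha)$.

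The probe runs the increment estimator and answers its calls as follows.

- For (S), open a split and use its first draw as $\theta$. Generate the sign, $\epsilon_0$ and a fresh label.
- For (L) at a known label, read the split and use the likelihood
$$\frac{x^+_\theta\kappa(z-\lambda)+x^-_\theta\kappa(z+\lambda)}{Q\pi_\theta}.$$
At any other label, return zero.
- For (P), draw $\theta\sim\bar x$ and a sign with probabilities $x^\pm_\theta/x_\theta$. Accept with probability $\kappa(z\mp\lambda)/\max\{\kappa(z-\lambda),\kappa(z+\lambda)\}$, and repeat until acceptance.

Averaged over a simulated $z$, one posterior sample takes at most $\int\max\{\kappa(z-\lambda),\kappa(z+\lambda)\}\,dz\le2$ trials. There are at most $k$ outcomes, with at most $k$ samples each. Stopping after $2k^2/\alpha$ trials therefore changes the run with probability at most $\alpha$.

In the random experiment, the calls (S) select distinct uniform indices $i$, up to an event of probability $O(k\alpha)$. Unseen labels are guessed with probability zero. The real and emulated transcripts are thus within $O(k\alpha)$, and the bias is at most $\delta+O(Bk\alpha)\le2\delta$. ∎

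From now on fix
$$\eta=\frac{\delta}{BN},\qquad p_0=e^{-u_0}=\frac{\eta^2}{N},\qquad R=\frac{N^2}{\eta^3},\qquad \zeta=\frac{\eta^2p_0}{2R},\qquad L_0=\log\frac m\eta.$$
The first four numbers and their reciprocals are at most $(2kB/\delta)^C$, and $u_0,L_0\le CL$. If the answers for each opened split change with probability $O(\eta)$, the mean of the probe changes by $O(BN\eta)=O(\delta)$.

#### Step 2. Random atoms

Given $x\ne0$ and a depth $u\ge0$, put $p=e^{-u}$. Let $S_0$ contain each point of $\Theta$ independently with probability $p$. Draw an independent root $\theta_0\sim\bar x$ and set $S=S_0\cup\{\theta_0\}$. We call $x\mathbf 1_S$ the **thinning** of $x$ at depth $u$. Since
$$\mathbb P(S=A)=\bar x(A)\,\mathbb P(S_0=A)/p,\tag{5}$$
the normalized thinning has mean $\bar x$, and $\mathbb E[1/\bar x(S)]\le1/p$.

Let $\xi$ be exponential with rate 2, and define
$$F_x(u)=p^{-1}\,\mathbb E\,\Phi(x\mathbf 1_{S_0}),\qquad J_x(u)=\mathbb EF_x(u+\xi)-F_x(u).$$
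Both are homogeneous of degree one in $x$.

To **split at random**, draw $t$ uniformly on $[0,1]$ and send each point to the $+$ part independently with probability $t$. By (5), the mean gain of a randomly split thinning, with $q=\bar x$, is
$$\int_0^1 2t\,F_q(u-\log t)\,dt-F_q(u)=J_q(u).$$
The gain vanishes when $S=\{\theta_0\}$, so
$$|J_q(u)|\le2\beta\min(1,me^{-u}).\tag{6}$$

We have $F_q(0)=\varphi(q)$, and $F_q(u)$ converges exponentially fast to $F_q(\infty)=\sum_\theta q_\theta\varphi(e_\theta)$. By Fubini's theorem, $2\int_0^\infty J_q=F_q(\infty)-\mathbb EF_q(\xi)$. Therefore
$$\varphi(q)=\sum_\theta q_\theta\varphi(e_\theta)-J_q(0)-2\int_0^\infty J_q(u)\,du.\tag{7}$$

Deep thinnings are too expensive to sample by rejection, so we imitate them. For $T>0$, form the **pool** $\Xi(x,T)$ as follows. Start with a root $\theta_0\sim\bar x$ of weight $x_{\theta_0}$. Make a Poisson$(R)$ number of further draws from $\bar x$. Keep a draw $\theta$ with probability $\min\{1,T/(Rx_\theta)\}$, and give it weight $\max\{x_\theta,T/R\}$. This procedure does not use $|x|$.

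**Lemma 4.** *Let $p\le p_0$. Draws from a thinning or a pool are taken from its normalization, and their law is averaged over the thinning or pool.*

1. *For a probe run on thinnings, answering zero to every read of a point not yet drawn from that split changes the transcript with probability at most $Np_0$.*
2. *If $T=p|x|$, the laws of $N$ draws from $\Xi(x,T)$ and from the thinning are within $C\eta$.*
3. *If $\max_\theta x_\theta\le T/R$, the law of $N$ draws from $\Xi(x,T)$ is within $C\eta$ of $\bar x^{\otimes N}$.*

*Proof.* (1) With the modified answers, the transcript depends on $S$ only through the draws. By (5), given $x$ and the first $i\ge1$ draws, the law of $S$ is proportional to $\mathbb P(S_0=A)\bar x(A)^{1-i}$ on the sets $A$ containing those draws. Adding another point to $A$ multiplies this weight by at most $p/(1-p)$. Each undrawn point therefore lies in $S$ with conditional probability at most $p$. Sum over the reads.

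For (2) and (3) we use the following fact. Let $h\ne0$ be a fixed nonnegative vector. Let $X$ have independent coordinates, each a Bernoulli or Poisson variable times a weight in $[0,\tau|h+\mathbb EX|]$. Then
$$\text{the laws of $N$ draws from $h+X$ and from $h+\mathbb EX$ are within }CN\sqrt\tau.\tag{8}$$

To prove (8), assume $N^2\tau\le1/4$ and put $W=|h+X|/|h+\mathbb EX|$. The inequality $e^t\le1+t+t^2$ on $[0,1]$ gives
$$\mathbb EW^{2N}\le\mathbb Ee^{2N(W-1)}\le e^{4N^2\tau}.$$
Since $\mathbb EW^N\ge1$, it follows that $\mathbb E|W^N-1|\le CN\sqrt\tau$. Now consider the measure $\mathbb E[(h+X)^{\otimes N}]/|h+\mathbb EX|^N$. Its $\ell^1$ distance from the first law is at most $\mathbb E|W^N-1|$. By independence and Jensen's inequality it dominates the second law entrywise, and its total mass is $\mathbb EW^N$. This proves (8).

(2) Let $\Pi=x_{\theta_0}e_{\theta_0}+\sum_\theta n_\theta x_\theta e_\theta$, with independent $n_\theta\sim\mathrm{Poisson}(p)$. Couple each $n_\theta$ to $\mathbf 1_{S_0}(\theta)$ with mean absolute difference at most $p^2$. Away from the root, $\Pi$ and $x\mathbf 1_S$ then have mean $\ell^1$ distance at most $pT$. At the root they agree except with probability $p$. By (5), $|x\mathbf 1_S|\ge\eta T$ except with probability $\eta$. Their laws of $N$ draws are thus within $\eta+p+Np/\eta\le3\eta$.

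Call $\theta$ heavy if $x_\theta>T/R$. In the pool, the counts of heavy points are independent Poisson variables of mean $T/|x|=p$, as in $\Pi$. Couple the roots and heavy parts to agree, and call their sum $h$. Both remaining parts have independent Poisson counts and weights at most $T/R$. Both have the same mean $\nu$, the restriction of $px$ to the points that are not heavy.

Adding the root size-biases the Poisson sum, whose mean mass is $T$. Hence $\mathbb P(|\Pi|\le2\eta T)\le2\eta$. Since $|h+\nu|=\mathbb E[\,|\Pi|\mid h]$, Markov's inequality gives $\mathbb P(|h+\nu|\le\eta T)\le4\eta$. Outside this event, apply (8) to both $\Pi$ and the pool with $\tau=1/(R\eta)=\eta^2/N^2$.

(3) No point is heavy, so (8) applies with $\tau=1/R$ and $h+\mathbb EX=x_{\theta_0}e_{\theta_0}+T\bar x$. The normalization of this vector is within $1/R$ of $\bar x$. ∎

#### Step 3. The weights

Call $x$ **$\zeta$-diffuse** if $\max_\theta x_\theta\le\zeta|x|$. Such vectors form a convex cone. Put $\mu(x)=2J_x(u_0)$, so that $|\mu(x)|\le4\beta|x|$.

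**Lemma 5.** *There is a weight $c$ with $\max|c|\le4\beta$ such that, for every random probability vector $q$ with $\mathbb Eq=\pi$,*
$$\mathbb E\big[\,|\mu(q)-c\cdot q|\;\mathbf 1\{q\text{ is }\zeta\text{-diffuse}\}\big]\le C\delta\log(2m).$$

*Proof.* We first show that $\mu$ is nearly additive. Put $\zeta'=2\zeta/\eta=\eta p_0/R$. Take finitely many $\zeta'$-diffuse vectors $x_i=x_i^++x_i^-$ with $\sum_ix_i\le\pi$.

Define an ensemble at depth $u$. With probability $|x_i|$, thin $x_i$ and use the split $(x_i^+\mathbf 1_S,x_i^-\mathbf 1_S)$. With probability $(\pi-\sum_ix_i)_\theta$, use the split $(e_\theta,0)$. The mean gain is
$$H(u)=\sum_i\big[F_{x_i^+}(u)+F_{x_i^-}(u)-F_{x_i}(u)\big].$$

For $u_0\le u\le u_0+\log(1/\eta)$, all three parts of Lemma 4 apply. Up to probability $O(\eta)$ per split, the probe sees independent draws from $\bar x_i$ and zeros at undrawn points. This view does not depend on $u$, so Lemma 3 gives $|H(u)-H(u_0)|\le C\delta$ on that range. Also $|H|\le2\beta$ and $\mathbb P(\xi>\log(1/\eta))=\eta^2$. Hence
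$$\Big|\sum_i\big[\mu(x_i^+)+\mu(x_i^-)-\mu(x_i)\big]\Big|=2\,\big|\mathbb EH(u_0+\xi)-H(u_0)\big|\le C\delta.\tag{9}$$

Now take any finite family of $\zeta'$-diffuse vectors with sum at most $2\pi$. Apply Carathéodory's theorem for cones to the points $(x_i,\mu(x_i))\in\mathbb R^{m+1}$. By homogeneity, this reduces the family to at most $m+1$ vectors without changing $\sum_ix_i$ or $\sum_i\mu(x_i)$. Halve the vectors, merge them along a balanced binary tree, and apply (9) once per level. We obtain
$$\Big|\sum_i\mu(x_i)-\mu\Big(\sum_ix_i\Big)\Big|\le C\delta\log(2m).\tag{10}$$

Next take two finite families of $\zeta$-diffuse vectors, with sums $w$ and $w'$ satisfying $w+w'\le\pi$. Let $t$ be the sum of $\mu$ over the first family minus its sum over the second. Add to the two families the respective vectors
$$(w'-w)_++\eta(w+w'),\qquad (w-w')_++\eta(w+w').$$
These are $\zeta'$-diffuse and have total mass at most $\|w-w'\|_1+2\eta$. The enlarged families have the same sum, which is at most $2\pi$. By (10),
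$$t-4\beta\|w-w'\|_1\le C\delta\log(2m).$$

The left side is the minimum of $t-c\cdot(w-w')$ over the cube $\max|c|\le4\beta$. The attainable triples $(w,w',t)$ form a convex set, and the cube is compact and convex. By the minimax theorem, a single $c$ in the cube satisfies $t-c\cdot(w-w')\le C\delta\log(2m)$ for all these triples.

Finally, divide the event that $q$ is $\zeta$-diffuse according to the sign of $\mu(q)-c\cdot q$. The integral of $(q,\mu(q))$ over each part is a finite nonnegative combination of its values there. These combinations give two families as above, and the lemma follows. ∎

The weights satisfying Lemma 5 form a convex set, invariant under every permutation that preserves $\pi$ and $\varphi$. Averaging over a transitive group gives a constant weight.

#### Step 4. A substitute for the evidence

Return to the unknown experiment at the given design. A call (S) produces an outcome whose posterior $q$ satisfies $\mathbb Eq=\pi$. We can draw from $q$ by (P), and read $x^0_\theta=\pi_\theta l(y|\theta,\lambda)$ by (L).

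Take $\lceil64/(\zeta^2\eta^3)\rceil$ draws, with empirical law $\hat q$. The mean of $\|\hat q-q\|_2^2$ is at most the reciprocal of the sample size. Hence $\|\hat q-q\|_\infty\le\zeta\eta/8$ except with probability $\eta$. Define $\hat p$ as follows.

- If $\hat q_\theta\ge\zeta/2$ for some $\theta$, put $\hat p=x^0_\theta/(\hat q_\theta-\zeta\eta/8)$.
- Otherwise put $\hat p=mx^0_\theta/\eta$, where $\theta$ is the first draw.

Set $x=x^0/\hat p$ and write $x=e^{-r}q$. The first draw has $q_\theta<\eta/m$ with probability at most $\eta$. So, except with probability $2\eta$,
$$0\le r\le L_0,\qquad\text{and either }r\le\eta\text{ or }q\text{ is }\zeta\text{-diffuse}.\tag{11}$$
For the analysis, replace $(x,r)$ by $(q,0)$ on the exceptional event. Then (11) always holds, and each split changes with probability at most $2\eta$.

#### Step 5. The estimator

Let $V=u_0+2L_0$. For $v\in[0,V]$, define an ensemble as follows. Generate $x$ by Step 4, thin it at depth
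$$u(v,r)=\begin{cases}v,&v\le u_0,\\ \max(u_0,\,v-r),&v>u_0,\end{cases}$$
and split it at random. Its mean gain is $\mathbb EJ_q(u(v,r))$. We now emulate the probe on this ensemble without knowing $r$.

*Case $v\le u_0$.* The depth is known. Draw the root, decide membership in $S$ and the signs when first needed, and draw from $x\mathbf 1_S$ by rejection. By (5), the expected total number of trials is at most $N^2/p_0$. Stop after $N^2/(p_0\eta)$ trials.

*Case $v>u_0$.* Draw from the pool $\Xi(x,e^{-v})$, capping its size at $R/\eta$. At drawn points, answer reads with the true $x_\theta$, placed in the part given by its random sign. At other points answer zero. There are three possibilities.

- If $v-r\ge u_0$, then $e^{-v}=p|x|$ for $p=e^{-(v-r)}$. Parts 1 and 2 of Lemma 4 show that the emulation is accurate.
- If $v-r<u_0$ and $q$ is $\zeta$-diffuse, then $\max_\theta x_\theta\le p_0|x|/R\le e^{-v}/R$. By parts 2 and 3, the pool and the thinning at depth $u_0$ both give draws within $C\eta$ of $q^{\otimes N}$. With part 1, the emulation is again accurate.
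- Otherwise, (11) forces $v<u_0+\eta$.

Let $P_v\in[-B,B]$ be the output of the emulated probe. For all $v$ outside $(u_0,u_0+\eta)$, we have shown that
$$\big|\mathbb EP_v-\mathbb EJ_q(u(v,r))\big|\le C\delta.\tag{12}$$

Draw $v$ uniformly on $[0,V]$. Independently generate one more $x$ by Step 4, and a fresh sample $\theta'$ of its posterior. The estimator is
$$\hat U=\sum_\theta\pi_\theta\varphi(e_\theta)-P_0-2VP_v-c(\theta')\,\ell(x_{\theta'})+\sum_\theta\pi_\theta c(\theta)\log\pi_\theta,$$
where $\ell$ is the logarithm clipped to $[-2L_0,0]$. It uses at most $(2kB/\delta)^C$ calls, and $|\hat U|\le CBL$.

To compute its mean, note that
$$\int_0^VJ_q(u(v,r))\,dv=\int_0^{V-r}J_q(u)\,du+rJ_q(u_0).$$
Since $V-r\ge L_0$, (6) bounds the omitted tail of the integral in (7) by $2\beta\eta$. By (7) and (12), the first three terms of $\hat U$ have mean
$$U_\varphi-\mathbb E[r\mu(q)]+O(\delta L).$$

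Next, $\log x_{\theta'}=\log q_{\theta'}-r$. Under (11), clipping changes its mean absolute value by at most $\sum_\theta q_\theta\log_+\big(\eta/(mq_\theta)\big)\le\eta$. The exceptional event of Step 4 contributes $O(BL\eta)$. Thus the last two terms of $\hat U$ have mean
$$-I_c+\mathbb E[r\,c\cdot q]+O(\delta L).$$

Adding the two expressions gives
$$\big|\mathbb E\hat U-(U_\varphi-I_c)\big|\le\mathbb E\big[r\,|\mu(q)-c\cdot q|\big]+C\delta L.$$
By Lemma 5, diffuse posteriors contribute at most $CL_0\,\delta\log(2m)$ to the expectation. By (11), the others contribute at most $8\beta\eta$. The bias is therefore at most $C\delta L^2$. ∎

### A.5 Proofs of the Corollaries

*Corollary 1.* Suppose the value of $U_\varphi-I_c$ is tractable. Estimate it at both endpoints, and estimate the increment of $I_c$ by Lemma 1 at a uniform design. Clipping that integrand at $160\max|c|^2/\delta$ adds bias at most $\delta$. So the increment of $U_\varphi$ is tractable.

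Conversely, suppose the increment is tractable. By Theorem 3 and averaging, for each $\delta$ there is a weight $c_\delta$, bounded by $4\beta$, such that $U_\varphi-I_{c_\delta}$ can be estimated with bias at most $\delta$, and with error at most $2\delta$ with probability $0.9$. This takes at most $(2d/\delta)^a$ calls for a fixed exponent $a$. It remains to remove the dependence of the weight on $\delta$.

For large $d$, define $\delta_*$ by $2(2d/\delta_*)^a=2^{d/5}$, and put $c=c_{\delta_*}$. If $\delta\ge\delta_*$, subtracting two estimators gives $I_{c_\delta-c}$ within $4\delta$ with probability $0.8$. Theorem 2, with $K=2^{\lfloor d/2\rfloor-1}$, forces $\mathbb E_\pi|c_\delta-c|\le32\delta$. For every $\theta$,
$$0\le\mathrm{KL}\big(l(\cdot|\theta,\lambda)\,\|\,p(\cdot|\lambda)\big)\le\log m,$$
so $|I_{c_\delta}-I_c|\le32\delta\log m$. The estimator for $c_\delta$ therefore also serves for $c$, with bias $O(d\delta)$. If $\delta<\delta_*$, then $m$ is polynomial in $d/\delta$, and we can compute each posterior exactly with $m$ calls. ∎

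*Corollary 2.* Use the random models of Lemma 2 with $A=\Theta$ and $K'=2^j$. As $\rho\to\infty$, the mean of $U_\varphi-I_c$ tends to
$$G(j)-(\mathbb E_\pi c)\,j\log2.$$
Let $k'$ be the number of calls in Theorem 3. By Lemma 2, for $K\le2^j\le m/K$, the mean of that estimator varies with $j$ by at most $CBLk'^2/K+o(1)$. Taking $K=\lceil(2kB/\delta)^C\rceil$ with $C$ large makes the first term at most $\delta L$. The bias is at most $C\delta L^2$, so the displayed expression is constant in $j$ up to $C\delta L^2$. ∎
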